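# The participation threshold of proximal ADMM with partially parallel splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal ADMM with partially parallel splitting when only a random subset of the parallel blocks is updated, drawn independently at each iteration from a fixed law. The multiplier is still updated at every iteration, with relaxation factor $\gamma$. Let $p$ be the smallest participation probability of a block. (1) If $\gamma<2$ and $p>\gamma/(2+\gamma)$, an explicit proximal parameter gives almost sure convergence and an expected ergodic rate $\mathcal O(1/t)$ on every separable convex program with a KKT point and full-column-rank blocks. (2) If $p\le\gamma/(2+\gamma)$, no proximal parameter makes the residual tend to zero in mean square on all such programs. Under strict inequality, with sufficiently many independent blocks of equal probability, the iterates can diverge exponentially with probability one. For the unit dual step the threshold is one third. When the first block is fixed and $p>2\gamma/(2+\gamma)$, we also find the exact mean-square bound on the proximal parameter for serial and for all-or-nothing participation.

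**Keywords** Alternating direction method of multipliers · Partially parallel splitting · Random participation · Almost sure convergence

**Mathematics Subject Classification** 90C25 · 90C30

## 1 Introduction

The subject of this paper is the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

with $m\ge2$, convex functions $\theta_i$, closed convex sets $\mathcal X_i\subseteq\mathcal R^{n_i}$ and matrices $A_i\in\mathcal R^{l\times n_i}$. Its augmented Lagrangian function is

$$\mathcal L_\beta(x;\lambda)=\theta(x)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2,\qquad\beta>0.$$

For $m\ge3$, the sequential alternating direction method of multipliers (ADMM) may diverge on (1.1) [5]. Convergence is restored by updating all blocks [7], or all but the first [15], in parallel with proximal terms. Sun and Sun [13] analyzed a scheme of the second kind, with dual relaxation factor $\gamma\in(0,\frac{1+\sqrt5}2)$ and proximal parameter

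$$\tau>\frac{4+\max\{1-\gamma,\gamma^2-\gamma\}}5\,(m-1).$$

He, Ma and Yuan obtained the optimal constant $3/4$ for two blocks with $\gamma=1$ [9], and $(2+\gamma)/4$ for fully parallel splitting [10].

The scheme of [13] is meant for distributed computing. It also leaves the primal variables unrelaxed, so that they keep the structure produced by their subproblems, such as sparsity or low rank. Both features suggest letting a parallel block accept its new value only with some probability. This models a worker that misses a round. It is also an under-relaxation that never mixes two iterates. We ask: *how rarely may a block participate before no proximal term can save the method?*

Known randomized methods for merely convex problems compensate for missing blocks in the dual step. For participation probability $p$, Gao, Xu and Zhang [8] take $\gamma=p$, and Xu [16] takes $\gamma\le p$. The method of [14] adds a backward dual step, and that of [3] scales its extrapolation by $1/p$. Chang et al. [4] observed that an asynchronous ADMM whose master updates all multipliers can diverge. Mihić, Zhu and Ye [11] showed the importance of second moments for randomized ADMM. To our knowledge, the range of $\gamma$ that tolerates a given $p$ has not been determined.

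We show that, for $\gamma<2$ and in the mean-square sense, the threshold is

$$p_c=\frac{\gamma}{2+\gamma}.\tag{1.2}$$

It does not depend on $\beta$, on $m$, or on correlations between the blocks. Equivalently, a sufficiently large proximal parameter admits exactly the steps $\gamma<\min\{2,\,2p/(1-p)\}$, a range at least twice as long as $\gamma\le p$. In particular, the unit dual step can be kept if and only if every parallel block participates more than one third of the time.

Section 2 fixes the notation and assumptions. Section 3 states the algorithm and all results, and proves convergence. Section 4 gives the counterexamples, and Sect. 5 concludes.

## 2 Preliminaries

Write $y=[x_2;\dots;x_m]$, $\mathcal B=[A_2,\dots,A_m]$, $\mathcal A=[A_1,\mathcal B]$ and $\|x\|_G^2=x^\top Gx$. Let $f_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$. Given $\tau>0$ and matrices $\bar G_i\succeq0$, put

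$$P_i=\bar G_i+\tau\beta A_i^\top A_i,\qquad G_i=P_i-\beta A_i^\top A_i\qquad(i=2,\dots,m).$$

The $G_i$ are the possibly indefinite proximal matrices of [13].

**Assumption 2.1** Each $f_i$ is closed, proper and convex. There is a KKT point $(x^*,\lambda^*)$, that is, $\mathcal Ax^*=b$ and $A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$.

**Assumption 2.2** The matrix $A_1$ has full column rank, and $P_i\succ0$ for $i\ge2$.

The second condition holds whenever $A_i$ has full column rank. Under these assumptions every subproblem below has a unique solution.

**Assumption 2.3** The active sets $S^0,S^1,\dots$ are independent copies of a random set $S\subseteq\{2,\dots,m\}$ with $p_i:=\mathbb P(i\in S)>0$.

Within one iteration the blocks may be arbitrarily correlated. We set

$$p=\min_ip_i,\qquad\bar s=\max_i\mathbb E\big[\,|S|\ \big|\ i\in S\big]\le m-1.$$

The following is a simple expected separable overapproximation in the sense of [12].

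**Proposition 2.1** *For every $y$,*

$$\|\mathcal By\|^2\le\frac{m-1}{\tau\beta}\sum_{i\ge2}\|x_i\|_{P_i}^2,\qquad\mathbb E\Big\|\sum_{i\in S}A_ix_i\Big\|^2\le\frac{\bar s}{\tau\beta}\sum_{i\ge2}p_i\|x_i\|_{P_i}^2.$$

*Proof* For any index set $I$ we have $\|\sum_{i\in I}A_ix_i\|^2\le|I|\sum_{i\in I}\|A_ix_i\|^2$. Also $\tau\beta\|A_ix_i\|^2\le\|x_i\|_{P_i}^2$. Take $I=\{2,\dots,m\}$ for the first bound, and take $I=S$ and expectations for the second. □

## 3 The algorithm and its convergence result

**Algorithm 1.**

**Step 0.** Choose $\beta,\gamma,\tau>0$, the matrices $\bar G_i\succeq0$, and $(y^0,\lambda^0)$ with $\partial f_i(x_i^0)\ne\emptyset$ for $i\ge2$. Set $k=0$.

**Step 1.** Draw $S^k$ and compute

$$\begin{cases}x_1^{k+1}=\operatorname*{argmin}_{x_1\in\mathcal X_1}\mathcal L_\beta(x_1,y^k;\lambda^k),\\[2pt]\bar x_i^k=\operatorname*{argmin}_{x_i\in\mathcal X_i}\big\{\mathcal L_\beta(x_1^{k+1},x_2^k,\dots,x_i,\dots,x_m^k;\lambda^k)+\frac12\|x_i-x_i^k\|_{G_i}^2\big\},&i\ge2,\\[2pt]x_i^{k+1}=\bar x_i^k\ \text{ if }i\in S^k,\qquad x_i^{k+1}=x_i^k\ \text{ otherwise},&i\ge2,\\[2pt]\lambda^{k+1}=\lambda^k-\gamma\beta(\mathcal Ax^{k+1}-b).\end{cases}\tag{3.1}$$

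**Step 2.** Increase $k$ by one and return to Step 1.

*Remark 3.1* An inactive block does not compute $\bar x_i^k$; that point is needed only in the analysis. For $p=1$, (3.1) is the scheme of [13]. If $\theta_i$ is finite-valued, every $x_i^0\in\mathcal X_i$ is allowed in Step 0.

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold and $0<\gamma<2$. Suppose that one of the following conditions is satisfied:*

*(a) $p>p_c$ and $\displaystyle\tau\ge\frac{18(m-1)}{(4-\gamma^2)(p-p_c)}$;*

*(b) $p>2p_c$ and $\displaystyle\tau>\bar s\Big(1-p+\frac{p^2}{(2+\gamma)(p-2p_c)}\Big)$;*

*(c) $p>2p_c$, $\mathcal X_1$ is a single point, and $\displaystyle\tau>\frac{p\bar s}{2(p-p_c)}$.*

*Then $(x^k,\lambda^k)$ converges almost surely to a KKT point, and $\sum_{k\ge1}\mathbb E\|\mathcal Ax^k-b\|^2<\infty$.*

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, there is a constant $C$, independent of $t$, such that $\hat x_t=\frac1t\sum_{k=1}^tx^k$ satisfies*

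$$\mathbb E|\theta(\hat x_t)-\theta(x^*)|\le\frac Ct,\qquad\mathbb E\|\mathcal A\hat x_t-b\|^2\le\frac C{t^2}.$$

The next two theorems show that $p_c$ cannot be lowered. They are proved in Sect. 4.

**Theorem 3.3** *Let Assumption 2.3 hold and $\bar G_i=0$. Suppose that $s$ blocks of participation probability $p$ are always active together; $s=1$ is always possible. If $\gamma\ge2$ or*

$$2\tau(p-p_c)\le ps,\tag{3.2}$$

*then $\mathbb E\|\mathcal Ax^k-b\|^2\not\to0$ for some problem satisfying Assumptions 2.1–2.2 and some initial point. Under (3.2), $\mathcal X_1$ can be taken to be a single point.*

**Theorem 3.4** *Let Assumption 2.3 hold, with the blocks active independently of each other, each with probability $p<p_c$. Suppose that*

$$m-1>\frac{6p_c(1-p)}{p_c-p}.\tag{3.3}$$

*For each $\tau_0>0$ there is a nonsingular system $\mathcal Ax=0$, with $\theta_i=0$ and $\mathcal X_i=\mathcal R^{n_i}$, having the following property. For all $\beta>0$ and $\tau\ge\tau_0$, with $\bar G_i=0$, and for every initial point outside a proper subspace,*

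$$\liminf_{k\to\infty}\frac1k\log\|(x^k,\lambda^k)\|>0\quad\text{almost surely}.$$

*Remark 3.2* Fix $m$ and the law of $S$. By Theorems 3.1 and 3.3, some $\tau$ makes $\mathbb E\|\mathcal Ax^k-b\|^2\to0$ on all problems satisfying Assumptions 2.1–2.2 **if and only if $\gamma<2$ and $p>p_c$**. If all parallel blocks are active together, the infimum of such $\tau$ has exact order $(m-1)/(p-p_c)$, with constants depending only on $\gamma$.

Five lemmas prepare the proof of convergence. Lemma 3.1 is an energy identity, and Lemma 3.2 combines it with convexity. For $p>2p_c$ these two suffice. To reach $p_c$, we also use the subgradient that each block produced at its last activation. Lemmas 3.3 and 3.4 control the error caused by its age, and Lemma 3.5 gives the final recurrence. Comparing consecutive subgradients is a device of [9,13], and Lyapunov functions containing objective values appear in [2,8].

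We first normalize. Fix a KKT point. Translate $x^*$ to the origin, and replace $\lambda$ by $(\lambda-\lambda^*)/\beta$, $P_i$ by $P_i/\beta$, and $f_i$ by

$$\big[f_i(x_i^*+\cdot)-f_i(x_i^*)-\langle\lambda^*,A_i\,\cdot\rangle\big]/\beta.$$

Then use $P_i^{1/2}x_i$ as the $i$th variable for $i\ge2$. The scheme keeps its form, and now

$$\beta=1,\qquad b=0,\qquad P_i=I,\qquad f_i\ge0=f_i(0).$$

We drop the index $k$, mark the next iteration by $+$, and write $\Delta X=X^+-X$. Let $\mathbb E_k$ denote expectation given $S^0,\dots,S^{k-1}$. Each iterate takes finitely many values, so all expectations are finite. Let $\Xi$ be the coordinate projector onto the blocks in $S^k$, and let $\Pi=\mathbb E_k\Xi=\mathrm{Diag}\{p_iI\}$.

The quantities

$$z=A_1x_1^{k+1},\quad\rho=z+\mathcal By,\quad\mu=\lambda-\rho,\quad e_i=\bar x_i^k-x_i^k,\quad\bar q=\mathcal B^\top\mu-e,$$

$$f=f_1(x_1^{k+1}),\qquad g=\sum_{i\ge2}f_i(x_i^k)$$

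are determined before $S^k$ is drawn. The optimality conditions of (3.1) are

$$A_1^\top\mu\in\partial f_1(x_1^{k+1}),\qquad\bar q_i\in\partial f_i(x_i+e_i)\quad(i\ge2).\tag{3.4}$$

Put $D=\mathcal B\Xi e$, $\zeta=\Delta z$ and $r=\rho+D=\mathcal Ax^{k+1}$. Then

$$\Delta y=\Xi e,\qquad\Delta\lambda=-\gamma r,\qquad\rho^+=r+\zeta,\qquad\Delta\mu=-\gamma r-D-\zeta.\tag{3.5}$$

Expanding $\|r+\zeta\|^2-\|r-D\|^2$ gives

$$\Delta\|\rho\|^2=2\langle r,D+\zeta\rangle+\|\zeta\|^2-\|D\|^2.\tag{3.6}$$

Monotonicity of $\partial f_1$ gives

$$\langle\Delta\mu,\zeta\rangle\ge0,\qquad\text{hence}\qquad\|\Delta\mu\|\le\|\gamma r+D\|.\tag{3.7}$$

Choose $q_i^0\in\partial f_i(x_i^0)$, and define

$$\delta=\bar q-q,\qquad q^+=q+\Xi\delta,\qquad\phi=\mathcal B^\top\mu-q=e+\delta.$$

By (3.4), $q_i\in\partial f_i(x_i)$ at every iteration. Finally, set

$$R=\mathbb E_k\|r\|^2,\quad N=\mathbb E_k\|D\|^2,\quad T=\|e\|_\Pi^2,\quad\bar D=\mathbb E_kD,\quad\kappa=\frac{m-1}\tau,\quad\alpha_0=\frac{2-\gamma}{2\gamma}.$$

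Note that $1+\alpha_0=1/(2p_c)$. Proposition 2.1 and Jensen's inequality give

$$\|\mathcal B\|^2\le\kappa,\qquad\|\bar D\|^2\le N\le\frac{\bar s}\tau T\le\kappa T,\qquad\|e\|^2\le\frac Tp.\tag{3.8}$$

**Lemma 3.1** *For $\alpha\in\mathcal R$, let*

$$Q=\frac12\|y\|_{\Pi^{-1}}^2+\frac1{2\gamma}\|\lambda\|^2-\alpha\langle\lambda,\rho\rangle+\frac\alpha2\|\rho\|^2,$$

$$\Sigma=\langle\mu,z\rangle+\alpha\,\mathbb E_k\langle\mu^+,\zeta\rangle+\langle\bar q,\,y+(1+\alpha)\Pi e\rangle.$$

*Then*

$$\mathbb E_k\Delta Q+\Sigma=-\gamma(\alpha_0-\alpha)R+\mathbb E_k\langle D,r\rangle+\frac\alpha2\big(N-\mathbb E_k\|\zeta\|^2\big)-(1+\alpha)T+\frac12\|e\|^2.\tag{3.9}$$

*Proof* Since $\bar q=\mathcal B^\top\mu-e$ and $\bar D=\mathcal B\Pi e$,

$$\Sigma=\mathbb E_k\Big[\langle\mu,r\rangle+\alpha\big(\langle\mu,D\rangle+\langle\mu^+,\zeta\rangle\big)\Big]-\langle e,y\rangle-(1+\alpha)T.$$

From (3.5),

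$$-\langle e,y\rangle=-\frac12\mathbb E_k\Delta\|y\|_{\Pi^{-1}}^2+\frac12\|e\|^2,$$

$$\langle\mu,r\rangle=-\frac1{2\gamma}\Delta\|\lambda\|^2-\gamma\alpha_0\|r\|^2+\langle D,r\rangle.$$

Moreover, by (3.5) and (3.6),

$$\begin{aligned}\langle\mu,D\rangle+\langle\mu^+,\zeta\rangle&=\Delta\langle\mu,\rho\rangle-\langle\Delta\mu,r\rangle\\&=\Delta\Big(\langle\lambda,\rho\rangle-\frac12\|\rho\|^2\Big)+\gamma\|r\|^2+\frac12\big(\|D\|^2-\|\zeta\|^2\big).\end{aligned}$$

Substituting these three identities gives (3.9). □

**Lemma 3.2** *Let $\alpha\ge0$, $\nu_i\ge0$ and $\nu_i+(1+\alpha)p_i\ge1$ for $i\ge2$. Then $U=Q+\alpha f+(1+\alpha)g$ satisfies*

$$\mathbb E_k\Delta U+f+g\le-\gamma(\alpha_0-\alpha)R+\mathbb E_k\langle D,r\rangle+\frac\alpha2N-\Big(1+\alpha-\frac1{2p}\Big)T+\sum_{i\ge2}\nu_i\langle\delta_i,e_i\rangle.\tag{3.10}$$

*Proof* By (3.4), $\langle\mu,z\rangle\ge f$ and $\langle\mu^+,\zeta\rangle\ge\Delta f$. For $i\ge2$ put $h_i=f_i(x_i+e_i)-f_i(x_i)$. Convexity gives

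$$\langle\bar q_i,x_i+e_i\rangle\ge f_i(x_i)+h_i,\qquad\langle\bar q_i,e_i\rangle\ge h_i,\qquad-\langle q_i,e_i\rangle\ge-h_i.$$

Add these with the nonnegative weights $1$, $\nu_i+(1+\alpha)p_i-1$ and $\nu_i$. The result is

$$\langle\bar q_i,x_i+(1+\alpha)p_ie_i\rangle+\nu_i\langle\delta_i,e_i\rangle\ge f_i(x_i)+(1+\alpha)p_ih_i.$$

Since $\sum_ip_ih_i=\mathbb E_k\Delta g$, we obtain

$$\Sigma+\sum_i\nu_i\langle\delta_i,e_i\rangle\ge f+g+\mathbb E_k\Delta\big(\alpha f+(1+\alpha)g\big).$$

Now use (3.9) and $\|e\|^2\le T/p$. □

**Lemma 3.3** *We have*

$$\sum_{i\ge2}p_i^2\langle\delta_i,e_i\rangle+\frac12\mathbb E_k\Delta\|\phi\|_\Pi^2\le\gamma\big(N-\mathbb E_k\langle D,r\rangle\big)-\mathbb E_k\langle\bar D,\zeta\rangle+\kappa(\gamma^2R+N).\tag{3.11}$$

*Proof* Let $\xi_i$ be the indicator of $i\in S^k$. Then $\phi_i^+=e_i+(1-\xi_i)\delta_i+A_i^\top\Delta\mu$. For $p_i<1$, the inequality $\|u+v\|^2\le\|u\|^2/(1-p_i)+\|v\|^2/p_i$ yields

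$$\mathbb E_k\|(1-\xi_i)\delta_i+A_i^\top\Delta\mu\|^2\le\|\delta_i\|^2+\frac1{p_i}\mathbb E_k\|A_i^\top\Delta\mu\|^2.$$

For $p_i=1$ this bound is trivial. Expanding $\|\phi_i^+\|^2-\|e_i+\delta_i\|^2$, we find

$$\mathbb E_k\Delta\|\phi_i\|^2\le-2p_i\langle\delta_i,e_i\rangle+2\mathbb E_k\langle A_ie_i,\Delta\mu\rangle+\frac1{p_i}\mathbb E_k\|A_i^\top\Delta\mu\|^2.$$

Multiply by $p_i/2$ and sum over $i$. The left side of (3.11) is then at most

$$\mathbb E_k\langle\bar D,\Delta\mu\rangle+\frac\kappa2\mathbb E_k\|\Delta\mu\|^2.$$

By (3.7), the second term is at most $\kappa(\gamma^2R+N)$. For the first, (3.5) and $\mathbb E_k\langle D,r\rangle=\langle\bar D,\rho\rangle+N$ give

$$\mathbb E_k\langle\bar D,\Delta\mu\rangle=\gamma\big(N-\mathbb E_k\langle D,r\rangle\big)-(1+\gamma)\|\bar D\|^2-\mathbb E_k\langle\bar D,\zeta\rangle.$$

This proves (3.11). □

**Lemma 3.4** *Let $0<\gamma<2$ and $\omega=2/p-1$. Then*

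$$\mathbb E_k\Big[\frac\omega2\Delta\|\rho\|^2-\omega\langle D,r\rangle-\frac2{\gamma p}\langle\bar D,\zeta\rangle\Big]\le\Big(\frac9{2p\gamma(2-\gamma)}-\frac\omega2\Big)N.\tag{3.12}$$

*Proof* By (3.5) and (3.7), $\gamma\langle r,\zeta\rangle\le-\langle D,\zeta\rangle-\|\zeta\|^2$. Together with (3.6), this bounds the expression in square brackets by

$$-\frac1\gamma\Big\langle\omega D+\frac2p\bar D,\zeta\Big\rangle-\omega\alpha_0\|\zeta\|^2-\frac\omega2\|D\|^2\le\frac{\|\omega D+2\bar D/p\|^2}{2\omega\gamma(2-\gamma)}-\frac\omega2\|D\|^2.$$

By (3.8), $\mathbb E_k\|\omega D+2\bar D/p\|^2\le(\omega+2/p)^2N$. Finally,

$$\frac{(\omega+2/p)^2}\omega=\frac{(4-p)^2}{p(2-p)}\le\frac9p,$$

because $9(2-p)-(4-p)^2=(1-p)(2+p)\ge0$. □

**Lemma 3.5** *Under the hypotheses of Theorem 3.1, there are constants $\alpha\ge0$, $c_1\in\mathcal R$, $c_2\ge0$ and $c>0$ such that $V=U+c_1\|\rho\|^2+c_2\|\phi\|_\Pi^2$ satisfies*

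$$V\ge c\big(\|y\|^2+\|\lambda\|^2\big),\qquad\mathbb E_k\Delta V+f+g+c(R+T)\le0.\tag{3.13}$$

*Proof* If $0\le\alpha\le\alpha_0$, then

$$Q=\frac12\|y\|_{\Pi^{-1}}^2+\frac12\Big(\frac1\gamma-\alpha\Big)\|\lambda\|^2+\frac\alpha2\|\lambda-\rho\|^2\ge\frac12\|y\|^2+\frac14\|\lambda\|^2.$$

This gives the lower bound on $V$ in cases (a) and (b), where we shall have $c_1\ge0$.

*Case (a).* Put $d=(2+\gamma)(p-p_c)=2p-\gamma(1-p)$. Then $0<d\le2p$ and $\kappa\le(2-\gamma)d/18$. Consequently

$$4\kappa<1,\qquad\frac{2\kappa}p<\frac{2-\gamma}4<\alpha_0,\qquad4\gamma\kappa<d.$$

For a small $\varepsilon>0$, take

$$\alpha=\alpha_0-\frac{2\kappa}p-\varepsilon>0,\qquad\nu_i=\frac{2p_i^2}{\gamma p},\qquad c_1=\frac\omega2,\qquad c_2=\frac1{\gamma p}.$$

We have

$$2\gamma p\Big(1+\alpha-\frac1{2p}\Big)=d-4\gamma\kappa-2\gamma p\varepsilon>0,\tag{3.14}$$

so $(1+\alpha)p_i>1/2$. Also $\nu_i\ge2p/\gamma>2/(2+\gamma)>1/2$. Thus Lemma 3.2 applies.

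Add (3.10), $2/(\gamma p)$ times (3.11), and (3.12). The terms in $\langle D,r\rangle$, $\langle\bar D,\zeta\rangle$ and $\langle\delta_i,e_i\rangle$ cancel, leaving

$$\mathbb E_k\Delta V+f+g\le-\gamma\varepsilon R+\Big(\frac{1+\alpha}2+\frac1p+\frac{2\kappa}{\gamma p}+\frac9{2p\gamma(2-\gamma)}\Big)N-\Big(1+\alpha-\frac1{2p}\Big)T.$$

Use $N\le\kappa T$, (3.14) and $\gamma p(1+\alpha)\le1+\gamma/2$. The last two terms are then at most

$$-\frac T{2\gamma p}\Big[d-\kappa\Big(\frac{13}2\gamma+1+4\kappa+\frac9{2-\gamma}\Big)-2\gamma p\varepsilon\Big].$$

Since $(2-\gamma)(\frac{13}2\gamma+2)\le\frac{225}{26}<9$, the inner parenthesis is strictly less than $18/(2-\gamma)$. The square bracket is therefore positive for small $\varepsilon$.

*Case (b).* Take $\alpha=1/p-1$ and $\nu_i=c_1=c_2=0$. Then

$$c_*:=\gamma(\alpha_0-\alpha)=\frac{(2+\gamma)(p-2p_c)}{2p}>0.$$

By (3.8), the right side of (3.10) is at most

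$$-c_*R+\sqrt{\frac{\bar s}\tau RT}-\Big(\frac1{2p}-\frac{\alpha\bar s}{2\tau}\Big)T.$$

This is a negative definite form in $(\sqrt R,\sqrt T)$ when $\big(\frac1{4c_*}+\frac\alpha2\big)\frac{\bar s}\tau<\frac1{2p}$, which is condition (b).

*Case (c).* Here $z=\zeta=0$ and $\rho=\mathcal By$. Take $\nu_i=c_2=0$, $c_1=-1/2$ and $1/p-1\le\alpha<\alpha_0$. By (3.6), (3.8) and (3.10),

$$\mathbb E_k\Delta V+f+g\le-\gamma(\alpha_0-\alpha)R-\Big(1+\alpha-\frac1{2p}-\frac{(1+\alpha)\bar s}{2\tau}\Big)T.$$

At $\alpha=\alpha_0$ the last parenthesis equals $\frac1{4p_c}\big(\frac{2(p-p_c)}p-\frac{\bar s}\tau\big)$, which is positive by (c).

It remains to bound $V$ from below. Proposition 2.1, applied to $\Pi^{-1}y$, and Jensen's inequality give $\|\rho\|^2\le(\bar s/\tau)\|y\|_{\Pi^{-1}}^2$. At $\alpha=\alpha_0$,

$$Q-\frac12\|\rho\|^2=\frac12\|y\|_{\Pi^{-1}}^2-\frac{2+\gamma}8\|\rho\|^2+\frac1{2\gamma}\|\lambda-\gamma\alpha_0\rho\|^2.$$

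This form is positive definite in $(y,\lambda)$, because

$$\frac\tau{\bar s}>\frac p{2(p-p_c)}\ge\frac1{2(1-p_c)}=\frac{2+\gamma}4.$$

Both strict properties persist for $\alpha$ slightly below $\alpha_0$. □

*Proof of Theorem 3.1.* Taking expectations in (3.13) and summing gives

$$\sup_k\mathbb EV^k\le V^0,\qquad\sum_{k\ge0}\mathbb E\big[f+g+c(R+T)\big]\le V^0.\tag{3.15}$$

Thus $r$ and $e$ are square summable in expectation. So are $D$, $\rho=r-D$ and, by (3.7), $\Delta\mu$. The same holds for $\phi$, by Minkowski's inequality and the relations

$$\phi^+=(I-\Xi)\phi+\Xi e+\mathcal B^\top\Delta\mu,\qquad\mathbb E_k\|(I-\Xi)\phi\|^2\le(1-p)\|\phi\|^2.$$

Hence $e,\rho,\phi,f,g\to0$ almost surely.

The nonnegative supermartingale $V^k$ converges almost surely. It follows that $(y^k,\lambda^k)$ is almost surely bounded and that $\frac12\|y^k\|_{\Pi^{-1}}^2+\frac1{2\gamma}\|\lambda^k\|^2$ converges. In the original variables this is the squared distance to $(y^*,\lambda^*)$, in a norm that does not depend on the chosen KKT point.

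We finish as in [6]. Apply the preceding conclusion to a countable dense set of KKT points. By the triangle inequality, with probability one the distance to every KKT point converges. Now take a convergent subsequence of $(y^k,\lambda^k)$. Since $\rho\to0$ and $A_1$ has full column rank, $x_1^{k+1}$ converges along it. Passing to the limit in (3.4) shows that the limit is a KKT point. The distance to this point converges and has a null subsequence, so the whole sequence converges to it. □

*Proof of Theorem 3.2.* Return to the original variables. Convexity and (3.15) show that the nonnegative quantity

$$\theta(\hat x_t)-\theta(x^*)-\langle\lambda^*,\mathcal A\hat x_t-b\rangle$$

has expectation at most $\beta V^0/t$. Moreover,

$$\mathcal A\hat x_t-b=\frac{\lambda^0-\lambda^t}{\gamma\beta t},$$

and $\mathbb E\|\lambda^t\|^2$ is bounded by (3.13) and (3.15). Both estimates follow. □

*Remark 3.3* By Theorem 3.3, bound (c) is exact for mean-square convergence whenever $s=\bar s$. This covers one block per iteration ($s=1$) and all-or-nothing participation ($s=m-1$). Three comparisons are in order.

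1. For $p=1$, (c) is the bound $\tau>(2+\gamma)(m-1)/4$ of [10].
2. For $\gamma=p$ and uniformly drawn active sets of fixed size $\bar s$, (c) reads $\tau>\frac{2+p}{2+2p}\bar s$. The semidefinite condition in [8] requires $\tau\ge\bar s$ in the worst case.
3. Conditions (a) and (b) do not improve the deterministic constants of [9,13]. At $p=1$, (b) gives $\tau>(m-1)/(2-\gamma)$.

## 4 Counterexamples

All examples have $\theta_i=0$, $b=0$ and $\bar G_i=0$, so we may take $\beta=1$ by rescaling $\lambda$. Coordinate vectors are denoted by $\mathbf e_i$.

Suppose that $z=0$ and $\bar q=0$ at all iterations, and that only blocks with $p_i=p$ move. Let $W=Q-\frac12\|\rho\|^2$ with $\alpha=\alpha_0$. Then $\Sigma=0$, and (3.6) and (3.9) give the identity

$$\mathbb E_k\Delta W=\frac1{4p_c}\Big(N-\frac{2(p-p_c)}pT\Big).\tag{4.1}$$

For $p\le p_c$ the expected energy cannot decrease, however small the primal steps are.

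**Problem 1** A single linear equation

*Proof of Theorem 3.3.* Use scalar blocks and $l=m$. If $\gamma\ge2$, take $A_i=\mathbf e_i$, $\mathcal X_i=\mathcal R$, $y^0=0$ and $\lambda^0=\mathbf e_1$. Then $\mathcal Ax^{k+1}=(1-\gamma)^k\mathbf e_1$, which does not tend to zero.

Now assume (3.2). Let $I$ be the given set of $s$ blocks, numbered so that $2\in I$. Take $A_i=\mathbf e_2$ for $i\in I$ and $A_i=\mathbf e_i$ otherwise. Let $\mathcal X_1=\{0\}$ and $\mathcal X_i=\mathcal R$ for $i\ge2$. Start from $y^0=0$ and $\lambda^0=\mathbf e_2$.

The blocks outside $I$ stay at zero, and those in $I$ stay equal. Hence $y$ is a linear function of $\rho$, which is the residual $\mathcal Ax^k$. We have $D=(s/\tau)\mu$ if $I$ is active and $D=0$ otherwise. Therefore

$$T=\frac{ps}\tau\|\mu\|^2,\qquad N=\frac s\tau T.$$

By (3.2) and (4.1), $\mathbb EW^k\ge W^0=1/(2\gamma)$ for all $k$.

Suppose that $\mathbb E\|\rho^k\|^2\to0$. Since $D=\Delta\rho$, we get $\mathbb EN\to0$, and hence $\mathbb E\|\mu^k\|^2\to0$. Then $\lambda^k=\mu^k+\rho^k$ and $y^k$ tend to zero in mean square. This gives $\mathbb EW^k\to0$, a contradiction. □

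*Remark 4.1* Failure in mean square does not imply failure along typical paths. Take $m=2$ and $\gamma=\tau=1$ in the last example. It fails in mean square for $p\le2/3$, yet two consecutive activations give the exact solution. To prove Theorem 3.4 we spread the energy over many blocks, so that its fluctuations average out.

**Problem 2** A nonsingular homogeneous system

Let $n=m-1$. Take an orthogonal $n\times n$ matrix $F$ with $F_{ij}^2\le2/n$, for instance the orthonormal discrete cosine matrix. Put

$$M=\mathrm{Diag}\{4,4^2,\dots,4^n\}F^\top.$$

Let $\eta>0$ be so small that the columns $v_i$ of $\eta M$ have norm less than one. Define

$$A_1=\begin{pmatrix}0\\I_n\end{pmatrix},\qquad A_{i+1}=\begin{pmatrix}v_i\\\sqrt{1-\|v_i\|^2}\,\mathbf e_i\end{pmatrix}\quad(i=1,\dots,n).$$

Then $\mathcal A$ is nonsingular and $P_i=\tau$. The proof uses the averaging idea familiar for weakly perturbed random oscillators [1].

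*Proof of Theorem 3.4.* The $x_1$-subproblem makes the last $n$ entries of $\mu$ zero. Thus $y$ and the first $n$ entries of $\lambda$ evolve on their own. From now on $\lambda,\mu,\rho$ refer to those entries. After normalization they obey (3.5) with $z=0$, $\bar q=0$ and $\mathcal B=\eta M/\sqrt\tau$. Lemma 3.1 is purely algebraic, so (4.1) holds for this reduced system.

Set

$$\epsilon=\eta\sqrt{\gamma p/\tau},\qquad a=\frac y{\sqrt p},\qquad u=\frac\mu{\sqrt\gamma},\qquad w=(a,u).$$

By decreasing $\eta$ we can make $\epsilon$ as small as we wish, uniformly in $\tau\ge\tau_0$. The constants in $\mathcal O(\cdot)$ below depend only on $n,p,\gamma$. We have $e=\epsilon M^\top u/\sqrt p$ and

$$a^+=a+\frac\epsilon p\,\Xi M^\top u,\qquad u^+=u-\epsilon Ma+\mathcal O(\epsilon^2)\|w\|.\tag{4.2}$$

Moreover, $W-\frac12\|w\|^2$ is a quadratic form in $w$ with coefficients $\mathcal O(\epsilon)$. It therefore suffices to prove that $W$ grows exponentially when $w^0\ne0$.

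*Step 1: one iteration.* By homogeneity, assume $\|w\|=1$. Let $\xi_1,\dots,\xi_n$ be the diagonal entries of $\Xi$, and put $c_0=(p_c-p)/(2p_c)$. From (4.1) and (4.2),

$$\mathbb E_k\Delta W\ge\frac{c_0\epsilon^2}p\|M^\top u\|^2,\qquad\Delta W=\frac\epsilon p\sum_i(\xi_i-p)\,a_i(M^\top u)_i+\mathcal O(\epsilon^2).$$

The $\xi_i$ are independent and $W=\frac12+\mathcal O(\epsilon)$. Expanding the logarithm to second order gives

$$\mathbb E_k\log\frac{W^+}W\ge\epsilon^2\Phi(w)-\mathcal O(\epsilon^3),\tag{4.3}$$

where

$$\Phi(w)=\frac2p\Big[c_0\|M^\top u\|^2-(1-p)\sum_ia_i^2(M^\top u)_i^2\Big].$$

For general $w\ne0$, (4.3) holds with $\Phi(w/\|w\|)$.

*Step 2: the average of $\Phi$.* Consider the flow $\dot a=M^\top u$, $\dot u=-Ma$, started at any unit vector. It preserves the norm and is $2\pi$-periodic, with

$$a_i(t)=\sum_jF_{ij}\varrho_j\cos(4^jt+\varphi_j),\qquad\sum_j\varrho_j^2=1.$$

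Write $\operatorname{av}$ for the mean over $[0,2\pi]$. Then

$$\operatorname{av}a_i^2=\frac12\sum_jF_{ij}^2\varrho_j^2\le\frac1n,\qquad\operatorname{av}\|\dot a\|^2=\frac12\sum_j16^j\varrho_j^2\ge8.$$

A signed sum of four powers of $4$ vanishes only if its terms cancel in pairs. Hence every function $h(t)=\sum_jh_j\cos(4^jt+\psi_j)$ satisfies

$$\operatorname{av}h^4=3(\operatorname{av}h^2)^2-\frac38\sum_jh_j^4\le3(\operatorname{av}h^2)^2.$$

Applying this to $a_i$ and $\dot a_i$, and using the Cauchy–Schwarz inequality, we get

$$\sum_i\operatorname{av}(a_i^2\dot a_i^2)\le3\sum_i(\operatorname{av}a_i^2)(\operatorname{av}\dot a_i^2)\le\frac3n\operatorname{av}\|\dot a\|^2.$$

Condition (3.3) says that $c_0>3(1-p)/n$. Thus, on every unit orbit,

$$\operatorname{av}\Phi(w(t))\ge\Phi_0:=\frac{16}p\Big(c_0-\frac{3(1-p)}n\Big)>0.\tag{4.4}$$

*Step 3: one period.* Let $L=\lceil2\pi/\epsilon\rceil$ and $\|w^0\|=1$. By (4.2), $\|w^k\|$ stays between two positive constants for $k\le L$, on every sample path. Let $H$ be the skew-symmetric generator of the flow. Then

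$$w^{k+1}=\exp(\epsilon H)w^k+\chi^k+\mathcal O(\epsilon^2),$$

where $\chi^k=\big(\epsilon(p^{-1}\Xi-I)M^\top u^k,\,0\big)$ is a martingale difference of size $\mathcal O(\epsilon)$. Since $\exp(\epsilon H)$ is orthogonal,

$$\max_{k\le L}\mathbb E\|w^k-\exp(k\epsilon H)w^0\|=\mathcal O(\epsilon\sqrt L+\epsilon^2L)=\mathcal O(\sqrt\epsilon).$$

The function $\Phi(w/\|w\|)$ is Lipschitz on the annulus containing these vectors. Sum (4.3) over $k<L$ and compare the resulting Riemann sum with (4.4). For small $\epsilon$, uniformly in $w^0\ne0$,

$$\mathbb E\log\frac{W^L}{W^0}\ge\epsilon\big(2\pi\Phi_0-\mathcal O(\sqrt\epsilon)\big)\ge\pi\Phi_0\epsilon.$$

*Step 4: many periods.* The variables $\log(W^{(j+1)L}/W^{jL})$ are uniformly bounded. By Step 3, their conditional means given the past are at least $\pi\Phi_0\epsilon$. The strong law for bounded martingale differences yields

$$\liminf_{k\to\infty}\frac1k\log W^k\ge\frac{\pi\Phi_0\epsilon}L>0\quad\text{almost surely}.$$

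The initial points with $w^0=0$ form a proper subspace, so the theorem follows. □

## 5 Conclusion

For $\gamma<2$, proximal regularization compensates for randomly missing blocks, in the mean-square sense, exactly when every parallel block participates with probability greater than $\gamma/(2+\gamma)$. Strictly below this level, sufficiently many independent blocks of equal probability can cause almost sure exponential divergence.

Two questions remain open. The constant $18$ in Theorem 3.1(a) is not optimized, and we have identified the exact bound on $\tau$ only in the cases of Remark 3.3. We have also not determined whether almost sure convergence can fail at $p=p_c$, or below $p_c$ when there are fewer blocks than (3.3) requires.
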